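# The Query Complexity of Convex Intersection Computation with Approximate Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of computing a point in the intersection of convex sets in $\mathbb R^m$ when each projection carries an angle error of up to $\theta<\pi/2$, in the model of Lou, Shi, Johansson and Hong. The error is adversarial and does not decay. We prove that reducing the angle error from $\theta$ to $\varphi$ takes $(\cos\varphi/\cos\theta)^m$ approximate projections, up to polynomial factors. The upper bound holds for every closed convex set, and the lower bound holds for every randomized algorithm. Likewise, a network needs $\max\{1,\sec\theta/\sqrt{1+\varepsilon^2}\}^m$ approximate projections, up to polynomial factors, to bring locally feasible states into a ball of radius $\varepsilon$. Global optimal consensus is attainable for every fixed $\theta<\pi/2$. Accurate solutions have polynomial cost exactly when $\theta=O(\sqrt{\log m/m})$, and for a fixed radius $\varepsilon>0$ the critical angle is $\arctan\varepsilon$.

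## 1 Introduction

In convex intersection computation, each node of a network has access to one convex set, and the nodes seek a point common to all the sets. The projected consensus algorithm of Nedić, Ozdaglar and Parrilo [1] solves this problem by combining local projections with averaging.

Lou, Shi, Johansson and Hong [2] asked how accurate the projections must be. They allowed a computed projection direction to deviate from the true one by an angle $\theta_k$. They proved convergence when the step sizes have an infinite sum and the angles, weighted by the step sizes, have a finite sum. They also identified $\pi/4$ as the critical angle for boundedness of their iteration. Lou, Hong and Wang [3] studied a continuous-time protocol and gave error bounds for constant angles. For inexact alternating projections, local linear convergence is known when the sets meet regularly and the error is small compared with their angle of intersection [4, 5].

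These results concern particular iterations. They leave open what an arbitrary algorithm can achieve with a fixed, possibly large, angle error. The classical reductions between convex oracles [6, 7] do not settle this. Optimization from membership requires a known interior ball, and weak separation requires errors that vanish with the target accuracy.

In this paper we answer the question up to polynomial factors. Inaccurate projections can always be combined into an accurate one, and passing from angle $\theta$ to angle $\varphi$ costs
$$(\cos\varphi/\cos\theta)^m$$
queries. No smoothness, boundedness or interior point is assumed. We also obtain matching bounds for intersection computation at every level of agreement. To our knowledge, these are the first matching dimension-dependent bounds for this model.

The main difficulty is the upper bound. Its core is a geometric inequality, Lemma 4.4. Given a convex subset $L$ of an unknown convex set $K$, it provides a distribution of queries that forces the oracle to reveal a point of $K\setminus L$, with the best possible exponential rate. The distribution is a tilted version of the integrand of the Wills functional [8]. To turn the inequality into an algorithm, we use the determinant-doubling exchange of Awerbuch and Kleinberg [9], optimization from membership [6], and log-concave sampling [10]. The lower bound uses the familiar device of hiding a random direction; see [11] for oracle lower bounds in general.

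Section 2 collects the tools and Section 3 states the problem. Section 4 contains the main results and their proofs. Section 5 derives the critical angles, Section 6 evaluates the bounds in a few cases, and Section 7 concludes.

## 2 Preliminaries

Throughout, $m\ge3$ and $B$ is the closed Euclidean unit ball. For a nonempty closed convex set $K$, we write $P_K$ for the projection and $|x|_K$ for the distance to $K$. The map $x\mapsto x-P_K(x)$ is the gradient of $|x|_K^2/2$; it is monotone and 1-Lipschitz. The angle between two vectors is $\operatorname{Ang}(\cdot,\cdot)$. The symbol $\operatorname{poly}(\cdot)$ denotes a polynomial with universal coefficients.

**Lemma 2.1.** *If $|y|_K\le\zeta$ and $|y-v|\le|v|_K+\zeta$, then $|y-P_K(v)|^2\le4\zeta|v|_K+\zeta^2$.*

*Proof.* With $p=P_K(v)$, we have $\langle y-p,v-p\rangle\le\zeta|v|_K$ and $|y-p|^2=|y-v|^2-|v|_K^2+2\langle y-p,v-p\rangle$. $\square$

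**Lemma 2.2.**

*(i) If $u$ is uniform on the unit sphere of $\mathbb R^k$, $k\ge2$, then $\Pr(|u_1|>r)\le(1-r^2)^{(k-1)/2}$ for $0\le r<1$.*

*(ii) For $k\le m$ and $0<\psi<\pi/2$, the unit sphere of $\mathbb R^k$ can be covered by $(\sin\psi)^{-m}\operatorname{poly}(m,\log(2/\psi))$ caps of angular radius $\psi$.*

*Proof.* (i) The density of $|u_1|$ is proportional to $(1-x^2)^{(k-3)/2}$. In its integral over $[r,1]$, substitute $1-x^2=(1-r^2)(1-y^2)$ and use $y\le x$.

(ii) Assume $k\ge2$. The area of a cap is at least the volume of its base. Hence a cap of radius $\psi'=(1-1/m)\psi$ has probability at least $\sin^{k-1}\psi'/(2k)\ge\sin^m\psi/(6m)$. The sphere has a $(\psi/m)$-net of size $O(m/\psi)^m$. By a union bound, the stated number of random caps of radius $\psi'$ covers this net with positive probability. $\square$

The next lemma is Theorem 4.3.13 of [6]. The weak solution given there is made feasible by a small contraction toward the center of the inner ball.

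**Lemma 2.3.** *Let $R\ge2$. Let $C\subseteq RB\subset\mathbb R^k$ be a compact convex set containing a known ball of radius $1/R$, and let $f$ be a known convex $R$-Lipschitz function. For $0<\xi<1$, there is $\tau>0$ with $\log(1/\tau)\le\operatorname{poly}(k,\log(R/\xi))$ such that the following holds. Given a test that accepts all points of $C$ and rejects all points farther than $\tau$ from $C$, a deterministic algorithm finds $x\in C$ with $f(x)\le\min_Cf+\xi$ using $\operatorname{poly}(k,\log(R/\xi))$ tests.*

We also need two facts on log-concave measures. See [12] for (i) and [10, Theorem 2] for (ii).

**Lemma 2.4.** *Let $q$ have density $\mu\propto\exp(-V)$ on $\mathbb R^m$, where $V$ is $\kappa$-strongly convex.*

*(i) Every Lipschitz function $f$ satisfies $\operatorname{Var}f\le\mathbb E|\nabla f|^2/\kappa$. Moreover, $\Pr(|q|>\mathbb E|q|+r)\le\exp(-\kappa r^2/2)$ for $r\ge0$.*

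*(ii) Suppose $\nabla V$ is 2-Lipschitz. Start the Metropolis random walk, with Gaussian proposals of a suitable explicit variance at most one, from a density bounded by $W\mu$. Its law is within $\zeta$ of $\mu$ in total variation after $\operatorname{poly}(m,1/\kappa,\log(W/\zeta))$ steps.*

The walk uses $V$ only to accept a proposed move from $q$ to $q'$ with probability $\min\{1,\exp(V(q)-V(q'))\}$.

## 3 Problem Formulation

There are $n\ge2$ nodes, and node $i$ is associated with a set $X_i\subseteq\mathbb R^m$. Let $X_0=\bigcap_iX_i$.

**A1** *(Convexity)* The sets $X_i$ are closed and convex, and $X_0\ne\emptyset$.

### 3.1 Communication Graphs

At time $k$, node $i$ receives messages from a set of nodes $\mathcal N_i(k)$ that contains $i$, and gives them weights $a_{ij}(k)$. We keep the assumptions of [2].

**A2** *(Weights)* The weights $a_{ij}(k)$, $j\in\mathcal N_i(k)$, sum to one and have a common positive lower bound.

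**A3** *(Connectivity)* For some $T$, the union of the communication graphs over any $T$ consecutive times is strongly connected.

### 3.2 Approximate Projection

Fix $0<\theta<\pi/2$. The supporting approximate projection of [2] is the set
$$\mathscr P^{sa}_K(v,\theta)=\big\{v+g:\ \langle g,P_K(v)-v\rangle=|v|_K^2,\ \ |g|\le|v|_K\sec\theta\big\}.\tag{1}$$
For $v\notin K$, it consists of the points of the supporting hyperplane at $P_K(v)$ that are seen from $v$ within angle $\theta$ of $P_K(v)$. Note that $|g|\ge|v|_K$.

**Definition 3.1.** A *$\theta$-oracle* for $K$ answers a query $v$ with an arbitrary point of $\mathscr P^{sa}_K(v,\theta)$. Its choice may depend on the past.

An algorithm knows $\theta$ and accesses each set only through a $\theta$-oracle. Its cost is the worst-case number of queries.

The approximate projected consensus algorithm is
$$x_i(k+1)=\sum_{j\in\mathcal N_i(k)}a_{ij}(k)P^a_j(k),\qquad P_j^a(k)\in(1-\alpha_{j,k})x_j(k)+\alpha_{j,k}\mathscr P^{sa}_{X_j}(x_j(k),\theta_k),\tag{2}$$
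where $0\le\alpha_{j,k}\le1$. It achieves *global optimal consensus* if, from any initial condition, all states converge to one point of $X_0$.

**Lemma 3.1** ([2, Theorem 4.1]). *Under A1–A3, (2) achieves global optimal consensus if $\sup_k\theta_k<\pi/2$, $\sum_k\min_i\alpha_{i,k}=\infty$ and $\sum_k\theta_k\max_i\alpha_{i,k}<\infty$.*

### 3.3 Approximate Solutions

To measure accuracy, we fix the origin and the unit of length.

**A4** *(Scale)* $X_0\cap B\neq\emptyset$.

**Definition 3.2.** Points $x_1,\dots,x_n$ form an *$(\varepsilon,\delta)$-solution* if they lie in a common ball of radius $\varepsilon$ and $|x_i|_{X_i}\le\delta$ for all $i$.

Thus $\varepsilon$ measures disagreement and $\delta$ measures local infeasibility. A $(0,\delta)$-solution is a single point within $\delta$ of every set.

## 4 Main Results and Complexity Analysis

**Theorem 4.1.** *Let $0<\varphi<\theta<\pi/2$. Given a $\theta$-oracle for a closed convex set $K\subset\mathbb R^m$ and a point $v\notin K$, consider the task of finding $g\neq0$ with $\operatorname{Ang}(g,P_K(v)-v)\le\varphi$.*

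*(i) For $0<\gamma<1/2$, an algorithm succeeds with probability at least $1-\gamma$ at cost*
$$\Big(\frac{\cos\varphi}{\cos\theta}\Big)^m\operatorname{poly}\Big(m,\sec\theta,\log\frac1{\varphi\gamma}\Big).$$

*(ii) Every algorithm that succeeds with probability at least $2/3$ on all instances has cost at least*
$$\frac16\Big(\frac{\cos\varphi}{\cos\theta}\Big)^{m-2}.$$

**Theorem 4.2.** *Suppose A1 and A4 hold. Let $\varepsilon\ge0$, $0<\delta\le1/m$, and*
$$\Lambda=\max\Big\{1,\frac{\sec\theta}{\sqrt{1+\varepsilon^2}}\Big\}.$$

*(i) For $0<\gamma<1/2$, an $(\varepsilon,\delta)$-solution can be found with probability at least $1-\gamma$ using*
$$\Lambda^m\operatorname{poly}\Big(m,\sec\theta,\log\frac n{\delta\gamma}\Big)$$
*queries per node. The algorithm is deterministic if $\varepsilon\le m^{-1/2}$. Under A3, with $n$ and $T$ known, it runs on the network in $O(nTm^2\log(1/\delta))$ communication steps.*

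*(ii) Every algorithm, centralized or distributed, that succeeds with probability at least $2/3$ on all instances needs at least $\Lambda^{m-2}/48$ queries in total.*

**Theorem 4.3.** *Suppose A1–A3 hold, and let $\theta<\pi/2$ be fixed. Using $\sec^m\theta\cdot\operatorname{poly}(m,\sec\theta,\log(k+2))$ queries at time $k$, each node can deterministically compute a point $P_i^a(k)$ such that (2) achieves global optimal consensus.*

**Remark 4.1.** The same proofs apply to an oracle that returns a point $y\in K$ with $|y-v|\le|v|_K\sec\theta$. Such an oracle makes Lemma 4.1 unnecessary, and the answers used in the lower bounds are of this form.

### 4.1 Lemmas

Put $c=(1+1/m)\sec\theta$. We first convert directions into points near the set.

**Lemma 4.1.** *Given $q$ and $\zeta>0$, one can find $y$ with $|y|_K\le\zeta$ and $|y-q|\le c|q|_K$ using $O(mc^2\log(2+c|q|_K/\zeta))$ queries.*

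*Proof.* Start at $x=q$. On receiving the answer $x+g$, stop if $|g|\le\zeta$. Otherwise move to $x+sg$, where $s=\cos^2\theta/m$. Let $d$ and $d'$ be the distances to $K$ before and after the move. By (1),
$$d'^2\le|x+sg-P_K(x)|^2\le d^2(1-2s+s/m).$$
Hence $d-d'\ge s(1-\frac1{2m})d$, which gives the query bound. The move has length at most $sd\sec\theta\le c(d-d')$. Summing over the moves gives $|y-q|\le c|q|_K$. $\square$

**Normalization.** Fix $v\notin K$ and write $d=|v|_K$. Let $\eta>0$ be a small parameter, to be chosen last, and set $\delta_0=\eta^{2m+2}$.

One query gives a number in $[d,cd]$. Taking $4c$ times this number as the unit of length, we have
$$\frac1{4c^2}\le d\le\frac1{4c}.$$
Apply Lemma 4.1 at $v$ with $\zeta=\delta_0/2$, and move the origin to the resulting point. Define $\widehat K=(K+\delta_0B)\cap B$. Then $|v|\le1/4$ and $P_K(v)\in B$, so
$$\tfrac{\delta_0}2B\subseteq\widehat K\subseteq B,\qquad d-\delta_0\le|v|_{\widehat K}\le d.\tag{3}$$

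A *call* at $q$ applies Lemma 4.1 at $P_B(q)$ with $\zeta=\delta_0$ and projects the result onto $B$. It costs $O(mc^2\log(c/\delta_0))$ queries. Its answer $A(q)$ lies in $\widehat K$, because $K+\delta_0B$ is convex and contains $0$. Since $P_B$ is nonexpansive,
$$|A(q)-q|\le\begin{cases}c(|q|_{\widehat K}+\delta_0),&q\in B,\\ 2c(|q|_{\widehat K}+\delta_0),&q\in\mathbb R^m.\end{cases}\tag{4}$$

**Phases.** We maintain an invertible matrix $Y$ with columns $y_1,\dots,y_m\in\widehat K$, initially $Y=(\delta_0/2)I$. An answer $y$ is *new* if some coordinate of $Y^{-1}y$ exceeds 2 in absolute value.

When a new answer occurs, we substitute it for the corresponding column, abandon the current computation and start another *phase*. By Cramer's rule, $|\det Y|$ at least doubles. Since $|\det Y|\le1$, the number of phases is at most
$$J=1+m\log_2(2/\delta_0).$$

Within a phase, let $\Sigma=(YY^\top)^{1/2}$, so that $\Sigma B=YB$ and $\|\Sigma\|\le\sqrt m$. One of the $m+1$ intervals $(\eta^{2j+2},\eta^{2j})$, $0\le j\le m$, contains no eigenvalue of $\Sigma$. For such a $j$, put $r=\eta^{2j}$ and $h=\eta r$. Then $\delta_0\le\eta h$.

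Let $F$ be spanned by the eigenvectors with eigenvalue at least $r$. Let $Q$ be the orthogonal projection onto $F$, and let $Q'=I-Q$. Using coordinates in an orthonormal eigenbasis of $\Sigma$, define
$$Z=\{x:\|\Sigma^{-1}Qx\|_\infty\le4m,\ |Q'x|\le h\},\qquad L=\widehat K\cap Z,\qquad C=\Sigma^{-1}QL.$$
The set $L$ is convex, contains $0$, and is fixed during the phase. An answer $y$ that is not new lies in $2\sqrt m\,\Sigma B$. For $\eta\le1/(2m)$, it therefore satisfies
$$|\Sigma^{-1}Qy|\le2m,\qquad|Q'y|\le2m\eta h,\qquad y\in L.\tag{5}$$
Finally, put $o=(y_1+\dots+y_m)/(4m)$. Then $|o|\le1/4$ and
$$o+\tfrac1{4m}\Sigma B\subseteq\tfrac12\operatorname{conv}\{0,y_1,\dots,y_m\}\subseteq\tfrac12\widehat K.\tag{6}$$
All points of this ellipsoid also satisfy (5).

The next lemma says that projection onto $L$ is cheap.

**Lemma 4.2.** *Let $0<\xi<1/2$, and let $\log(1/\eta)$ exceed a suitable $\operatorname{poly}(m,c,\log(1/\xi))$. With $\operatorname{poly}(m,\log(1/\xi))$ calls, one can deterministically obtain a new answer or complete a chosen one of the following tasks:*

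*(a) find a point of $C$ that maximizes a given signed coordinate up to error $\xi$;*

*(b) given $q$ with $|q|\le1/\xi$, find a point within $\xi$ of $P_L(q)$.*

*Proof.* Suppose no new answer occurs. By (6), $C$ contains the ball in $F$ with center $\Sigma^{-1}Qo$ and radius $1/(4m)$. It lies in the cube $\|x\|_\infty\le4m$.

Accept $x\in F$ if $|A(\Sigma x)-\Sigma x|\le4ch$. If $x\in C$, then $|\Sigma x|_{\widehat K}\le h$, so $x$ is accepted by (4). Conversely, if $x$ is accepted, then $\Sigma^{-1}QA(\Sigma x)$ lies in $C$ by (5), and is within $4ch/r=4c\eta$ of $x$. Thus Lemma 2.3 applies, and (a) follows.

For (b), minimize $|\Sigma x-q|$ over $C$ to accuracy $\xi'=\xi^3/10$. The Hausdorff distance between $\Sigma C=QL$ and $L$ is at most $h\le\xi'$. Hence the result satisfies $|\Sigma x|_L\le\xi'$ and $|\Sigma x-q|\le|q|_L+2\xi'$. Now apply Lemma 2.1, using $|q|_L\le1/\xi$. $\square$

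It remains to force a new answer when $L$ is a poor substitute for $\widehat K$. We first give a deterministic method.

**Lemma 4.3.** *Let $\log(1/\eta)$ exceed a suitable $\operatorname{poly}(m,c)$. With $c^m\operatorname{poly}(m,c)$ calls, one can deterministically obtain a new answer or certify that $L=\widehat K$.*

*Proof.* We make two sets of calls, and suppose that none of the answers is new.

First, for each signed coordinate of $F$, find $x\in C$ as in Lemma 4.2(a) with $\xi=1/4$, and call at $\Sigma x$. By (4) and (5), $|x|\le2m+4c\eta$. Hence every point of $C$ has sup-norm strictly less than $4m$.

Second, let $\sin\psi=m/((m+1)c)$ and $s=1/(16m^3)$. Cover the unit sphere of $F^\perp$ as in Lemma 2.2(ii). Call at $o+shw\in B$ for every cap center $w$.

Suppose some $x\in L$ has $Q'x=hu$ with $|u|=1$. Since $s|\Sigma^{-1}Qx|\le1/(4m)$, (6) gives $o-sQx\in\frac12\widehat K$. Also $sx\in\frac12\widehat K$. Adding these points, we obtain $o+shu\in\widehat K$. Therefore $\widehat K$ contains the segment $[o,o+shu]$.

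Choose a center $w$ within angle $\psi$ of $u$, and let $q=o+shw$. Then $|q|_{\widehat K}\le sh\sin\psi$. By (4),
$$|Q'(A(q)-o)|\ge sh-|A(q)-q|\ge\frac{sh}{m+1}-c\eta h>4m\eta h$$
for small $\eta$. This contradicts (5).

Thus $\widehat K$ does not meet the boundary of $Z$. Since $\widehat K$ is convex and contains the interior point $0$ of $Z$, it lies in $Z$. $\square$

The key lemma replaces $c^m$ by $(c/b)^m$ when a nearest point is needed only up to a factor $b$. Its notation is independent of the preceding construction.

**Lemma 4.4.** *Let $b\ge1+1/m$ and $\lambda=b/c\le m/(m+1)$. Put*
$$a=\sqrt{1-b^{-2}},\qquad M=100cm^2,\qquad\kappa=M^{-8},\qquad\omega=M^{-2}.$$
*Let $L\subseteq K$ be closed convex sets with $0\in L$, and let $e$ be a unit vector with $\langle e,y\rangle\le0$ for all $y\in L$. Suppose $M^{14}z\in K$ for some unit vector $z$ with $\langle e,z\rangle\ge a$.*

*Draw $t$ uniformly from $[1,M]$. Then draw $q$ from the density $\mu_t\propto\exp(-V_t)$, where*
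$$V_t(q)=\tfrac12|q|_L^2-t\langle e,q\rangle+\tfrac\kappa2|q|^2.$$
*With probability at least $M^{-25}\lambda^m$,*
$$|q|\le M^6\qquad\text{and}\qquad|q|_L\ge c|q|_K+\omega.\tag{7}$$

*Proof.* We compare $\mu_t$ with a narrower density translated in the unknown direction $z$. Let $\beta=\sqrt{1-c^{-2}}$. Then
$$\beta^2-\lambda^2a^2=1-\lambda^2,\qquad\beta-\lambda a\ge\frac1{4m},\qquad a\ge\frac1m.\tag{8}$$

*(i) The narrower density.* For $\lambda\le\ell\le1$, let $\nu_{\ell,t}=\exp(-U)/N(\ell)$ be the probability density with
$$U(q)=\frac{|q|_L^2}{2\ell^2}-t\langle e,q\rangle+\frac\kappa2|q|^2.$$
Thus $\nu_{1,t}=\mu_t$. Write $w=q-P_L(q)$, so that $\nabla U=w/\ell^2-te+\kappa q$. The minimizer of $U$ is $q^*=te/(\ell^{-2}+\kappa)$. Integration by parts under $\nu_{\ell,t}$ gives
$$\mathbb E\nabla U=0,\qquad\mathbb E\langle q-q^*,\nabla U\rangle=m,\qquad\mathbb E|\nabla U|^2=\mathbb E\Delta U\le m(\ell^{-2}+\kappa).$$

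The second identity and strong convexity give $\mathbb E|q-q^*|^2\le m/\kappa$, so $\mathbb E|q|\le M^5/2$. The first identity then gives $|\mathbb Ew-\ell^2te|\le\ell^2M^{-3}$. Monotonicity of $w$ implies $\mathbb E\langle w-\mathbb Ew,q-\mathbb Eq\rangle\ge0$. Therefore
$$\mathbb E|w-\mathbb Ew|^2\le\ell^4\,\mathbb E|\nabla U|^2\le m\ell^2+m\kappa\ell^4.$$
Consequently,
$$\mathbb E|w-\ell^2te|^2\le2m,\qquad\mathbb E|w|^2\le m\ell^2+\ell^4(t^2+1).\tag{9}$$
Since $(\log N)'(\ell)=\mathbb E|w|^2/\ell^3$, integration yields
$$\log\frac{N(1)}{N(\lambda)}\le m\log\frac1\lambda+\frac{(1-\lambda^2)t^2}2+\frac12.\tag{10}$$

*(ii) The choice of $t$.* From now on, $q$ has density $\nu_{\lambda,t}$. Write $w=Xz+w'$ with $w'\perp z$, and put
$$R=\max\{c|w'|,|w|\}.$$
As a function of $w$, $R$ is a norm bounded by $c|w|$. In particular, it is $c$-Lipschitz in $q$. Let $f_t$ be the truncation of $aR-(t-1)\beta$ to $[-1,1]$, and let $H(t)=\mathbb Ef_t$. Clearly $H(1)\ge0$.

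The component of $e$ orthogonal to $z$ has length at most $1/b$. Hence the value of the norm $R$ at $\lambda^2te$ is at most $\lambda t$. At $t=M$, (8) gives
$$aR-(M-1)\beta\le c|w-\lambda^2Me|-25cm+1.$$
By (9) and Markov's inequality, $f_M=-1$ with probability greater than $1/2$. So $H(M)<0$.

The derivative of $\log\nu_{\lambda,t}(q)$ in $t$ is $\langle e,q-\mathbb Eq\rangle$. Its variance is at most $1/\kappa$ by Lemma 2.4(i). Hence $H$ is $(1+M^4)$-Lipschitz. Since $H$ has a zero, $|H|\le1/2$ on a subinterval of $[1,M]$ of length $M^{-5}$. The random $t$ falls there with probability at least $M^{-6}$. Fix such a $t$.

Let $P=\Pr(|aR-(t-1)\beta|<1)$. Outside this event, $|f_t|=1$ and $\nabla f_t=0$ almost everywhere. Lemma 2.4(i) gives
$$\tfrac34-P\le\operatorname{Var}f_t\le c^2M^8P,$$
so $P\ge2M^{-10}$. It also gives $\Pr(|q|>M^5)\le\exp(-M^2/8)\le M^{-10}$. Thus
$$\Omega=\{q:|aR-(t-1)\beta|<1,\ |q|\le M^5\}$$
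has probability at least $M^{-10}$. On $\Omega$,
$$|aR-t\beta|\le2,\qquad R\le mM\le M^2/100.\tag{11}$$

*(iii) Translation into the event (7).* For $q\in\Omega$, put $s_0=\sqrt{R^2-|w'|^2}-X\in[0,2R]$ and
$$I(q)=\{s\ge s_0:\ R+2\omega\le|q+sz|_L\le R+3\omega\}.$$
The function $s\mapsto|q+sz|_L$ is 1-Lipschitz. At $s_0$ it is at most $|w+s_0z|=R$. For $s\ge0$ it is at least $\langle e,q+sz\rangle\ge as-M^5$. Hence $I(q)$ has measure at least $\omega$ and lies in $[0,M^6/2]$.

Take $s\in I(q)$, and put $s'=s+X\in[0,M^6]$ and $y=P_L(q)$. Then $q+sz=y+s'z+w'$ and $|y|\le M^5$. By convexity, $(1-s'M^{-14})y+s'z\in K$. It follows that
$$|q+sz|_K\le|w'|+M^{-3}\le(R+\omega)/c.$$
Therefore $q+sz$ satisfies (7).

*(iv) The density ratio.* For the same $q$ and $s$, we have $\frac12|q+sz|_L^2\le\frac12R^2+\frac14$. Since $ta\ge\omega$, we also have
$$ts\langle e,z\rangle-\tfrac\kappa2\big(|q+sz|^2-|q|^2\big)\ge s(ta-\omega)\ge tas_0-\tfrac14.$$
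Together with (10), these inequalities give
$$\log\frac{\mu_t(q+sz)}{\nu_{\lambda,t}(q)}\ge m\log\lambda-1+G,\qquad G=-\frac{R^2}2+\frac{|w|^2}{2\lambda^2}+tas_0-\frac{(1-\lambda^2)t^2}2.$$

If $R=c|w'|$, then $s_0=\beta R-X$ and $|w|^2=R^2/c^2+X^2$. Using (8) and $(c\lambda)^{-2}=1-a^2$, we obtain
$$G=-\tfrac12(aR-t\beta)^2+\tfrac12(X/\lambda-\lambda ta)^2.$$
If $R=|w|$, then $s_0\ge0$ and (8) give
$$G\ge-\tfrac12(aR-t\beta)^2+\tfrac12(\beta R/\lambda-\lambda ta)^2.$$
In both cases $G\ge-2$ by (11). The density ratio is therefore at least $\lambda^m/21$.

Let $\mathcal S$ be the set defined by (7). By translation invariance of Lebesgue measure and Fubini's theorem,
$$M^6\mu_t(\mathcal S)=\int_0^{M^6}\!\!\int\mathbf 1_{\mathcal S}(q+sz)\,\mu_t(q+sz)\,dq\,ds\ge\int_\Omega\int_{I(q)}\frac{\lambda^m}{21}\nu_{\lambda,t}(q)\,ds\,dq\ge\frac{M^{-12}\lambda^m}{21}.$$
Multiplying $\mu_t(\mathcal S)$ by the probability $M^{-6}$ of a suitable $t$ proves the lemma. $\square$

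We now combine these ingredients.

**Lemma 4.5.** *Let $1\le b\le\sec\theta$ and $\xi,\gamma\in(0,1/2)$. Given $v$ and a $\theta$-oracle for $K$, one can find, with probability at least $1-\gamma$, a point $y$ such that*
$$|y|_K\le\xi|v|_K,\qquad|y-v|\le(b+\xi)|v|_K.\tag{12}$$
*The cost is $(\sec\theta/b)^m\operatorname{poly}(m,\sec\theta,\log\frac1{\xi\gamma})$. For $b=1$, the algorithm is deterministic and its cost does not involve $\gamma$.*

*Proof.* The first query detects whether $v\in K$, in which case we return $v$. Otherwise we use the normalization and phases above, with $\delta_0\le\xi/(8c^2)$.

Call a phase *bad* if $|v|_L>b|v|_{\widehat K}$. Each phase first runs a test, described below. If no new answer occurs, it computes $p=P_L(v)$ to accuracy $\xi/(8c^2)$ by Lemma 4.2(b) and outputs the result. By (3), an output from a phase that is not bad satisfies (12).

If $b<1+1/m$, the test is Lemma 4.3. It always ends a bad phase with a new answer. In this case $c^m\le9(\sec\theta/b)^m$.

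Now let $b\ge1+1/m$, and take $a,M,\omega,\lambda$ from Lemma 4.4. We have $|p|\le1/4$ and $|v|_L\ge|v|_{\widehat K}\ge1/(8c^2)$. Put
$$e=\frac{v-p}{|v-p|},\qquad\sigma=M^{-16},\qquad L'=\frac{L-p}\sigma,\qquad K'=\frac{\widehat K-p}\sigma,\qquad\Pi=M^{-25}\lambda^m.$$

In a bad phase, the point $P_{\widehat K}(v)$ lies within $|v-p|/b$ of $v$. Its direction $z$ from $p$ therefore satisfies $\langle e,z\rangle\ge a$. Its distance from $p$ is at least $(b-1)|v|_{\widehat K}\ge M^{-2}$. So Lemma 4.4 applies to $L'\subseteq K'$.

Suppose $q$ satisfies (7) for these two sets. Let $x$ be within $\sigma\omega/(4c)$ of $p+\sigma q$, and require $\delta_0\le\sigma\omega/(4c)$. Then $x\in B$, and (4) gives
$$|A(x)-x|\le\sigma c|q|_{K'}+\frac{\sigma\omega}2\le\sigma|q|_{L'}-\frac{\sigma\omega}2<|x|_L.$$
Hence $A(x)\notin L$, and this answer is new by (5).

It remains to sample $q$. Draw $t$, and consider the exact Metropolis walk for the potential $V_t$ of $L'$, started uniformly on $B$. We have $V_t\le M+1$ on $B$ and $V_t(q)\ge\kappa|q|^2/4-M^2/\kappa$ everywhere. Thus Lemma 2.4(ii) applies with $\log W\le\operatorname{poly}(M)$.

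Since $\log(1/\Pi)\le\operatorname{poly}(M)$, the walk is within $\Pi/4$ of its target after $N_0=\operatorname{poly}(M)$ steps. Except with probability $\Pi/8$, all its proposals lie in a fixed ball of radius $\operatorname{poly}(M)$.

On that ball, Lemma 4.2(b) lets us evaluate $V_t$ with error at most $\Pi/(32N_0)$. Indeed, it suffices to compute $p$, and then the projections onto $L$, to accuracy $\exp(-\operatorname{poly}(M))$. A *trial* simulates the walk with these values and calls at the computed approximation of $p+\sigma q$, where $q$ is the final state. The trial is discarded if a proposal leaves the ball.

Drive the exact and simulated walks by the same random variables. While the proposals stay in the ball, the walks can separate only if a uniform acceptance variable falls within $\Pi/(16N_0)$ of the exact acceptance probability. This event has probability at most $\Pi/8$ and does not depend on the oracle's choices.

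Therefore, in a bad phase, each trial produces a new answer with conditional probability at least $\Pi/2$. The test consists of $\lceil(2/\Pi)\log(J/\gamma)\rceil$ trials. The probability that some bad phase passes it is at most $\gamma$.

None of the accuracies required above depends on $\eta$. We may thus choose $\log(1/\eta)=\operatorname{poly}(m,c,\log(1/\xi))$. Then $J$ and the cost of a call are polynomial as well. Since $\lambda^{-m}\le3(\sec\theta/b)^m$, the cost bound follows. $\square$

Taking $b=1$ and applying Lemma 2.1, we can deterministically compute a point $y$ with
$$|y-P_K(v)|\le\xi|v|_K\quad\text{at cost}\quad\sec^m\theta\cdot\operatorname{poly}(m,\sec\theta,\log(1/\xi)).\tag{13}$$

The last lemma supplies the lower bounds. Fix a unit vector $e$ and an angle $0<\psi<\theta$, and put $\tau=\tan\psi$. Let $u$ be a uniform unit vector in $e^\perp$. Let $X_\pm$ be the line through $\pm\tau e$ and $u$. Its oracle answers $\pm\tau e$ whenever (1) permits, and gives the exact projection otherwise.

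**Lemma 4.6.** *Consider a task on this instance whose output determines a vector $g$, and suppose that success implies $\langle g,u\rangle>0$. An algorithm that succeeds with probability at least $2/3$ has cost at least $\frac16(\cos\psi/\cos\theta)^{m-2}$.*

*Proof.* The line $X_\pm$ has direction $z_\pm=u\cos\psi\mp e\sin\psi$ and lies in each of its supporting hyperplanes. So the answer $\pm\tau e$ is permitted at the query $\pm\tau e+x$ whenever $|\langle x,z_\pm\rangle|\le|x|\sin\theta$.

Write $x=x_ee+x'$ with $x'\perp e$, and define $r>0$ by $1-r^2=\cos^2\theta/\cos^2\psi$. If $|\langle x',u\rangle|\le r|x'|$, then
$$|\langle x,z_\pm\rangle|\le|x_e|\sin\psi+r|x'|\cos\psi\le|x|\sqrt{\sin^2\psi+r^2\cos^2\psi}=|x|\sin\theta.$$
By Lemma 2.2(i), a fixed query receives an answer other than $\pm\tau e$ with probability at most $(\cos\theta/\cos\psi)^{m-2}$.

Let the algorithm have cost $N$, and fix its random choices. Run it for at most $N$ queries against the constant answers $\pm\tau e$. The resulting queries and output do not depend on $u$. By the symmetry $u\mapsto-u$, this output succeeds with probability at most $1/2$. The true run differs from this run with probability at most $N(\cos\theta/\cos\psi)^{m-2}$. Averaging over the random choices gives
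$$\tfrac23\le\tfrac12+N(\cos\theta/\cos\psi)^{m-2}.\qquad\square$$

### 4.2 Proofs

#### 4.2.1 Proof of Theorem 4.1

(i) Apply Lemma 4.5 with $b=\max\{1,(1-1/m)\sec\varphi\}$ and $\xi=(1-\cos\varphi)/(2m)$. By (12), the component of $y-v$ along $P_K(v)-v$ is at least $(1-\xi)|v|_K$. Since $\xi(1+\sec\varphi)\le\sec\varphi-b$,
$$\cos\operatorname{Ang}(y-v,P_K(v)-v)\ge\frac{1-\xi}{b+\xi}\ge\cos\varphi.$$
The cost bound follows from $b^{-m}\le4\cos^m\varphi$.

(ii) Take $\varphi<\psi<\theta$, $K=X_+$ and $v=0$. The projection direction is $e\cos\psi+u\sin\psi$. A vector $g$ with $\langle g,u\rangle\le0$ makes an angle of at least $\psi$ with it. Apply Lemma 4.6 and let $\psi$ decrease to $\varphi$. $\square$

#### 4.2.2 Proof of Theorem 4.2

(i) Fix $x^*\in X_0\cap B$. We write $d_i=|x|_{X_i}$ for the current point $x$.

*Case $\varepsilon\le m^{-1/2}$.* Here $\sec^m\theta\le2\Lambda^m$, so it suffices to find a $(0,\delta)$-solution. Run the ellipsoid method starting from $2B$. If the center $x$ lies outside $2B$, cut it off from $2B$. Otherwise use (13) to find points $p_i$ with $|p_i-P_{X_i}(x)|\le\delta d_i/24$.

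If $|p_i-x|\le\delta/2$ for all $i$, then all $d_i\le\delta$ and we stop. If $|p_i-x|>\delta/2$ for some $i$, then $d_i\ge\delta/3$. Every $y\in x^*+(\delta/6)B$ has $|y-x|\le4$, and therefore
$$\langle p_i-x,y-x\rangle\ge d_i^2-\frac{\delta d_i}6-\frac{4\delta d_i}{24}\ge0.$$
This gives a central cut that retains $x^*+(\delta/6)B$. By the usual volume argument, the method stops after $O(m^2\log(1/\delta))$ cuts.

*Case $\varepsilon>m^{-1/2}$.* Put
$$\nu=\frac1{4m},\qquad b=\min\Big\{\sec\theta,\frac{\sqrt{1+\varepsilon^2}}{1+\nu}\Big\},\qquad\xi=\min\Big\{\delta,\frac\nu{10}\Big\}.$$
Then $b\ge1$ and $(\sec\theta/b)^m\le2\Lambda^m$.

Start from $x=0$. Each node applies Lemma 4.5 at $x$ to obtain $y_i$. If $|y_i-x|\le\varepsilon$ for all $i$, output these points. Otherwise choose $i$ with $|y_i-x|>\varepsilon$, and replace $x$ by $x+\nu g$, where $g=(y_i-x)/|y_i-x|$.

Assume that (12) holds and that $|x-x^*|\le1$, as is true initially. We claim that $\langle g,x^*-x\rangle>\nu$. Suppose not, and let $s=\varepsilon^2/(1+\varepsilon^2)$. Then
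$$\frac{|(1-s)y_i+sx^*-x|^2}{|y_i-x|^2}\le(1-s)^2+\frac{s^2}{\varepsilon^2}+\frac{2s(1-s)\nu}\varepsilon\le\frac{1+\nu}{1+\varepsilon^2}.$$
The point $(1-s)y_i+sx^*$ is within $\xi d_i$ of $X_i$, and $d_i>0$. Hence
$$1-\xi\le(b+\xi)\sqrt{\frac{1+\nu}{1+\varepsilon^2}}\le(1+\nu)^{-1/2}+2\xi\le1-\frac\nu3+2\xi.$$
This contradicts $\xi\le\nu/10$.

Each move thus decreases $|x-x^*|^2$ by at least $\nu^2$, and there are at most $16m^2$ moves. At termination, $|y_i|_{X_i}\le\xi d_i\le\delta$. We allow $17m^2$ iterations and give each use of Lemma 4.5 failure probability $\gamma/(17nm^2)$.

In both cases, all nodes can maintain the same point $x$. In each iteration they flood the index and vector of the violating node with the smallest index, if there is one. Under A3 this takes $(n-1)T$ steps.

(ii) Let $\tau=\tan\psi=(\varepsilon+\delta)/(1-\delta)$. Then
$$\tau-\delta\sqrt{1+\tau^2}>\varepsilon,\qquad\sec\psi\le\frac{1+\delta}{1-\delta}\sqrt{1+\varepsilon^2},\qquad\Big(\frac{1+\delta}{1-\delta}\Big)^{m-2}\le8.$$
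If $\psi\ge\theta$, then $\Lambda^{m-2}\le8$, and the claim only says that some query is necessary.

Otherwise take the two lines $X_\pm$, and let all other sets be $\mathbb R^m$. Their intersection is $\{u\}$, so A1 and A4 hold. On $X_\pm$ we have $\langle x,\pm e+\tau u\rangle=\tau$. The corresponding points $x_\pm$ of an $(\varepsilon,\delta)$-solution therefore satisfy
$$\langle x_+-x_-,e\rangle+\tau\langle x_++x_-,u\rangle\ge2\tau-2\delta\sqrt{1+\tau^2}>2\varepsilon.$$
Since $|x_+-x_-|\le2\varepsilon$, it follows that $\langle x_++x_-,u\rangle>0$. Lemma 4.6 gives the bound. $\square$

#### 4.2.3 Proof of Theorem 4.3

At time $k$, node $i$ applies (13) to $x=x_i(k)$ with $\xi_k=(k+2)^{-2}$. From the resulting point $y$ it forms
$$P_i^a(k)=x+\frac{y-x}{1+\xi_k}.$$
If $x\in X_i$, then $P_i^a(k)=x$ and we may take $\alpha_{i,k}=1$.

Otherwise $P_i^a(k)-x$ makes an angle of at most $\theta_k=\arcsin\xi_k$ with the projection direction. Its component in that direction lies between $\frac{1-\xi_k}{1+\xi_k}|x|_{X_i}$ and $|x|_{X_i}$. So $P_i^a(k)$ has the form required in (2), with $3/5\le\alpha_{i,k}\le1$. Since $\sum_k\theta_k<\infty$, Lemma 3.1 applies. $\square$

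## 5 Critical Angle Error

By Theorem 4.3, no angle below $\pi/2$ prevents convergence. The relevant threshold is the one between polynomial and superpolynomial cost.

**Proposition 5.1.** *Fix $n\ge2$, let $\delta=1/m$, and require success probability $2/3$.*

*(i) With angle error $\theta_m$ in dimension $m$, a $(0,\delta)$-solution can be found at cost $m^{O(1)}$ if and only if $\theta_m=O(\sqrt{\log m/m})$.*

*(ii) For fixed $\theta$ and $\varepsilon>0$, an $(\varepsilon,\delta)$-solution can be found at cost $m^{O(1)}$ if $\theta\le\arctan\varepsilon$. The cost is exponential in $m$ if $\theta>\arctan\varepsilon$.*

*Proof.* Apply Theorem 4.2. For (i), use $\log\sec\theta\ge\theta^2/2$, together with $\log\sec\theta\le\theta^2$ for $\theta\le1$. For (ii), note that $\Lambda=1$ exactly when $\tan\theta\le\varepsilon$. $\square$

The angle $\pi/4$ of [2] reappears at $\varepsilon=1$. It is the largest angle at which polynomially many queries can bring the disagreement radius down to the initial bound on the distance to $X_0$.

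The lower bound used lines, but degeneracy of the sets is not its cause.

**Proposition 5.2.** *Let $0<\rho<\theta/2$ and $0<\delta<\tan\rho\cos2\rho$. Finding a $(0,\delta)$-solution with probability at least $2/3$ costs at least*
$$\frac16\Big(\frac{\cos\rho}{\cos(\theta-\rho)}\Big)^{m-2},$$
*even if $X_0$ is promised to contain a ball of radius $\tan\rho$ centered in $B$.*

*Proof.* In the construction of Lemma 4.6, take $\psi=\rho$. Replace $X_\pm$ by the circular cone with apex $\pm\tau e$, axis direction $z_\pm$ and half-angle $\rho$. Both cones contain the ball $u+(\tan\rho)B$.

The apex lies on every supporting hyperplane. It is a permitted answer at $\pm\tau e+x$ whenever $\operatorname{Ang}(x,z_\pm)\ge\pi/2-(\theta-\rho)$. The proof of Lemma 4.6 therefore applies with $\theta-\rho$ in place of $\theta$.

All directions of the cones are within angle $2\rho$ of $u$. Hence $\langle x,\pm e+u\tan2\rho\rangle\ge\tau$ on the respective cone. A point $x$ within $\delta$ of both cones then satisfies
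$$\langle x,u\rangle\tan2\rho\ge\tau-\delta\sec2\rho>0.$$
This is the sign condition of Lemma 4.6. $\square$

## 6 Numerical Example

The following values are obtained by evaluating the bounds of Section 4, with $\delta=1/m$ and $n=2$.

| $m$ | $\theta$ | Task | Queries |
|---|---|---|---|
| $100$ | $45^\circ$ | $(1,\delta)$-solution | polynomial regime ($\Lambda=1$) |
| $100$ | $45^\circ$ | reduce the angle to $30^\circ$ | more than $7\times10^7$ |
| $100$ | $45^\circ$ | $(1/2,\delta)$-solution | more than $2\times10^8$ |
| $100$ | $45^\circ$ | $(0,\delta)$-solution | more than $10^{13}$ |
| $10^4$ | $5^\circ$ | $(0,\delta)$-solution | more than $10^{14}$ |

The last row shows that, in high dimension, an angle far below $\pi/4$ can already be prohibitive in the worst case.

## 7 Conclusions

Up to polynomial factors, improving the angle error of a convex projection from $\theta$ to $\varphi$ costs $(\cos\varphi/\cos\theta)^m$ queries, and accurate intersection computation costs $\sec^m\theta$ queries. Optimal consensus is possible for every $\theta<\pi/2$, while polynomial cost requires $\theta=O(\sqrt{\log m/m})$. The polynomial factors in our upper bounds are large and have not been optimized. We also do not know whether the rate of Theorem 4.1 can be attained deterministically for fixed $\varphi>0$.

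## References

[1] A. Nedić, A. Ozdaglar and P. A. Parrilo. Constrained consensus and optimization in multi-agent networks. *IEEE Trans. Automat. Control* 55, 2010.

[2] Y. Lou, G. Shi, K. H. Johansson and Y. Hong. An approximate projected consensus algorithm for computing intersection of convex sets. arXiv:1205.5927, 2012.

[3] Y. Lou, Y. Hong and S. Wang. Distributed continuous-time approximate projection protocols for shortest distance optimization problems. arXiv:1503.04904, 2015.

[4] D. R. Luke. Local linear convergence of approximate projections onto regularized sets. arXiv:1108.2243, 2011.

[5] D. Drusvyatskiy and A. S. Lewis. Inexact alternating projections on nonconvex sets. arXiv:1811.01298, 2018.

[6] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[7] Y. T. Lee, A. Sidford and S. S. Vempala. Efficient convex optimization with membership oracles. arXiv:1706.07357, 2017.

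[8] H. Hadwiger. Das Wills'sche Funktional. *Monatsh. Math.* 79, 1975.

[9] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74, 2008.

[10] R. Dwivedi, Y. Chen, M. J. Wainwright and B. Yu. Log-concave sampling: Metropolis–Hastings algorithms are fast. *J. Mach. Learn. Res.* 20, 2019.

[11] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] S. G. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* 10, 2000.
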